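\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\until}{\,U\,}
\newcommand{\pow}[1]{\mathcal{P}(#1)}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\rd}{\mathit{read}}
\newcommand{\wrt}{\mathit{write}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\delay}{\mathit{delay}}

\begin{document}
\begin{frontmatter}

\title{Dynamic Norm Synthesis: An Elementary Proof of EXPTIME-Completeness for CTL Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dynamic norm restricts the actions of agents in a way that may depend on the past. Huang, Ruan, Chen and Su showed that it is EXPTIME-complete to decide whether such a norm can make a finite multiagent system satisfy a CTL objective. We give a short proof of their theorem. The upper bound uses only the semantics of CTL, and it writes down a suitable norm whenever one exists. The lower bound uses only the characterisation of EXPTIME by alternating polynomial space.
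\end{abstract}

\end{frontmatter}

\section{Introduction}

A designer who cannot program a group of agents may still coordinate them by prohibiting some of their actions. Such prohibitions are known as social laws or norms~\cite{ST1995}. A \emph{static} norm looks only at the current state of the system. Huang, Ruan, Chen and Su~\cite{HRCS2016} introduced \emph{dynamic} norms, which also have states of their own. Their main result~\cite[Theorem~1]{HRCS2016} is that norm synthesis, the question of whether some dynamic norm enforces a given CTL objective on a given finite system, is EXPTIME-complete.

Their upper bound relies on the translation of CTL into B\"uchi tree automata~\cite{VW1986}, on an encoding of pruned computation trees~\cite{KV1996}, and on an emptiness test for tree automata. A second route, known from supervisory control, is a reduction to CTL satisfiability~\cite{JK2006}. In both cases a cited theorem handles the real difficulty, which is to fulfil all eventualities with finite memory.

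We prove the theorem directly (Section~\ref{sec:synthesis}). For the upper bound, we eliminate untenable claims about subformulas, in the tradition of Pratt~\cite{Pratt1979} and of Emerson and Halpern~\cite{EH1985}. The norm then follows a fixed timetable that gives every subformula a time slot of the same length. It never checks whether an eventuality has been fulfilled. As a result, its update function takes one line, and its correctness comes down to the fact that one cannot step backwards $m$ times in a list of $m$ entries. For the lower bound, we let the head of an alternating machine travel in one direction around a ring of $n$ cells. The tape then amounts to one requirement: what is written now is read $n$ steps later.

\section{Multiagent Systems}

We use the model of~\cite{HRCS2016}. A multiagent system $M$ has a finite set $S$ of states, a nonempty set $I\subseteq S$ of initial states, and a labelling $\pi:S\to\pow{Prop}$ by atomic propositions. Each of finitely many agents $i$ has a finite set $Act_i$ of actions, of which a nonempty subset $L_i(s)$ is available at $s$. Put $Act=\prod_i Act_i$ and $L(s)=\prod_i L_i(s)$. The transition relation, which is listed explicitly, gives a nonempty set $T(s,a)\subseteq S$ of outcomes for every $s\in S$ and $a\in Act$. Agents also have observation functions. These play no part in norm synthesis, and in the systems that we construct they are the identity.

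\begin{example}\label{ex:system}
Let $S=\{0,1\}^2$ and $I=\{(0,0)\}$, and label $(b,c)$ with $\rd_b$ and $\wrt_c$. There is one agent, whose actions $0$ and $1$ are always available, and $T(s,b)=\{(b,0),(b,1)\}$. Intuitively, the agent announces the bit that is read, and the environment picks the bit that is written.
\end{example}

\section{Dynamic Normative Systems}\label{sec:norms}

A \emph{static norm} $\delta$ prohibits a set $\delta(s)\subsetneq L(s)$ of joint actions at each state $s$. It leaves the nonempty successor sets\footnote{In \cite[Definition~2]{HRCS2016}, read literally, $a$ ranges over $Act\setminus\delta(s)$. All our arguments hold unchanged under that reading.}
\[
R_\delta(s)=\bigcup_{a\in L(s)\setminus\delta(s)}T(s,a).
\]
Call a relation $R$ on $S$ \emph{admissible} if $R=R_\delta$ for some static norm $\delta$. This can be tested in polynomial time, because it suffices to try the most permissive candidate, $\delta(s)=\{a\in L(s)\mid T(s,a)\not\subseteq R(s)\}$.

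\begin{definition}
A \emph{dynamic normative system} is a tuple $N=(Q,\delta_n,\delta_u,q_0)$. Here $Q$ is a set of normative states, $q_0\in Q$, each $\delta_n(\cdot,q)$ is a static norm, and $\delta_u:Q\times S\to Q$ is an update function.

The Kripke structure $K(N)$ has states $S\times Q$ and initial states $I\times\{q_0\}$. The state $(s,q)$ satisfies the propositions in $\pi(s)$, and its successors are
\[
(s',\delta_u(q,s'))\qquad\text{for } s'\in R_{\delta_n(\cdot,q)}(s).
\]
\end{definition}

We allow $Q$ to be infinite. Theorem~\ref{thm:main} shows that requiring it to be finite gives the same synthesis problem.

\begin{example}\label{ex:norm}
For the system of Example~\ref{ex:system} and $n\ge1$, let $Q=\{0,1\}^n$ and $q_0=0^n$. In normative state $c_1\dots c_n$, allow only the action $c_1$, and let $\delta_u(c_1\dots c_n,(b,c))=c_2\dots c_nc$. This norm keeps the last $n$ written bits in a queue.
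\end{example}

\section{Objective Language}

Objectives are formulas of CTL:
\[
\phi::=p\mid\neg\phi\mid\phi\lor\phi\mid EX\phi\mid E(\phi\until\phi)\mid EG\phi .
\]
A state satisfies $EX\alpha$ if some successor satisfies $\alpha$. It satisfies $E(\alpha\until\beta)$ if it starts a finite path whose last state satisfies $\beta$ and whose other states satisfy $\alpha$. It satisfies $EG\alpha$ if it starts an infinite path of states satisfying $\alpha$. We abbreviate $AX\alpha=\neg EX\neg\alpha$, $AF\alpha=\neg EG\neg\alpha$ and $AG\alpha=\neg E(\mathit{true}\until\neg\alpha)$, and write $AX^n$ for $n$ copies of $AX$.

We say that $N$ \emph{enforces} $\phi$ if all initial states of $K(N)$ satisfy $\phi$. The \emph{norm synthesis problem} asks, given $M$ and $\phi$, whether some $N$ enforces $\phi$.

\begin{example}\label{ex:delay}
The norm of Example~\ref{ex:norm} enforces
\[
\delay_n\;=\;AG\bigwedge_c\,(\wrt_c\Rightarrow AX^n\,\rd_c).
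\]
Every norm that enforces this formula has at least $2^{n-2}$ normative states. Indeed, the environment can write any word $c_1\dots c_n$ in the first $n$ steps, and the state then reached satisfies $AX^j\rd_{c_j}$ for $1\le j\le n$. Different words therefore lead to different states, so $4|Q|\ge2^n$.
\end{example}

\section{The Complexity of Norm Synthesis}\label{sec:synthesis}

Let $\Phi$ be the set of subformulas of $\phi$, and put $k=|\Phi|$ and $m=|S|\cdot2^k$.

\begin{theorem}\label{thm:main}
Norm synthesis for a finite multiagent system $M$ and a CTL objective $\phi$ is EXPTIME-complete in the sizes of $M$ and $\phi$. If some normative system enforces $\phi$, then so does one with at most $km(km+1)$ normative states.
\end{theorem}

\begin{proof}
\textbf{EXPTIME Membership.}
A \emph{claim} is a pair $(s,t)\in S\times\pow{\Phi}$, so there are $m$ claims. A \emph{plan} is a pair $r=(R,f)$, where $R$ is admissible and $f:S\to\pow{\Phi}$. The plan is \emph{over} a set $X$ of claims if $(s,f(s))\in X$ for all $s\in S$. Intuitively, a claim says that exactly the formulas in $t$ can be made true at $s$. A plan applies $R$ for one step and forecasts that $f(s')$ will be the set of true formulas if the next state is $s'$.

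Given $s$ and $r=(R,f)$, put $F=\bigcup_{s'\in R(s)}f(s')$. Define $t=\lab(s,r)\subseteq\Phi$ by recursion on formulas, using the expansion laws of CTL:
\begin{equation}\label{eq:laws}
\begin{aligned}
p\in t&\iff p\in\pi(s),\\
\neg\alpha\in t&\iff\alpha\notin t,\\
\alpha\lor\beta\in t&\iff\alpha\in t\text{ or }\beta\in t,\\
EX\alpha\in t&\iff\alpha\in F,\\
E(\alpha\until\beta)\in t&\iff\beta\in t\text{ or }(\alpha\in t\text{ and }E(\alpha\until\beta)\in F),\\
EG\alpha\in t&\iff\alpha\in t\text{ and }EG\alpha\in F.
\end{aligned}
\end{equation}

\emph{The algorithm.}
For a set $X$ of claims and $\theta\in\Phi$, build a list $X_\theta$, initially empty. As long as possible, append an unlisted claim $(s,t)\in X$ for which there is a plan $r=(R,f)$ over $X$ with $\lab(s,r)=t$ such that:
\begin{itemize}
\item[(U)] if $\theta=E(\alpha\until\beta)$, $\theta\in t$ and $\beta\notin t$, then $(s',f(s'))$ is already listed for \emph{some} $s'\in R(s)$ with $\theta\in f(s')$;
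\item[(G)] if $\theta=EG\alpha$, $\theta\notin t$ and $\alpha\in t$, then $(s',f(s'))$ is already listed for \emph{every} $s'\in R(s)$.
\end{itemize}
Record the plan used as $r_\theta(s,t)$. If $X\subseteq X'$, then induction along a list for $X$ shows that all its entries occur in every finished list for $X'$. So $X_\theta$, as a set, is independent of the choices made and is monotone in $X$. Call $X$ \emph{stable} if $X_\theta=X$ for all $\theta\in\Phi$.

The algorithm starts with the set $X$ of all claims and replaces $X$ by $\bigcap_{\theta\in\Phi}X_\theta$ until it is stable. It accepts if there is a plan $r_0$ over the final $X$ with $\phi\in\lab(s,r_0)$ for all $s\in I$. By monotonicity, the final $X$ contains every stable set.

There are at most $m+1$ rounds. Each builds $k$ lists of length at most $m$ by searching through the claims and the at most $2^{|S|^2+k|S|}$ plans. The running time is therefore $2^{O(|S|^2+k|S|)}$ times a polynomial in the length of the input.

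\smallskip
\emph{If some $N$ enforces $\phi$, the algorithm accepts.}
Let $\tp(s,q)$ be the set of formulas of $\Phi$ that are true at $(s,q)$ in $K(N)$, and let $Y$ be the set of all claims $(s,\tp(s,q))$. Every $q\in Q$ gives a plan over $Y$, namely
\[
r^q=\bigl(R_{\delta_n(\cdot,q)},\ s'\mapsto\tp(s',\delta_u(q,s'))\bigr).
\]
Truth obeys the laws~\eqref{eq:laws}, so $\lab(s,r^q)=\tp(s,q)$. It suffices to show that $Y$ is stable, since $r^{q_0}$ then makes the algorithm accept.

Fix $\theta$, and call $(s,q)$ \emph{missed} if $(s,\tp(s,q))\notin Y_\theta$. The list is finished, so at a missed state the plan $r^q$ violates (U) or (G).
\begin{itemize}
\item Let $\theta=E(\alpha\until\beta)$. A missed state satisfies $\theta\land\neg\beta$, and all its successors that satisfy $\theta$ are missed. A path witnessing $\theta$ at such a state thus consists of missed states. But its last state satisfies $\beta$.
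\item Let $\theta=EG\alpha$. A missed state satisfies $\alpha\land\neg\theta$ and has a missed successor. It thus starts an infinite path of missed states. But this path witnesses $\theta$.
\end{itemize}
Hence no state is missed, and $Y$ is stable.

\smallskip
\emph{If the algorithm accepts, some small $N$ enforces $\phi$.}
Take the final $X$, its lists and recorded plans, and the plan $r_0$. Consider a clock that counts modulo $km$. Divide its values into $k$ \emph{slots} of $m$ consecutive values, one slot for each formula of $\Phi$, and let $\theta(i)$ be the formula whose slot contains $i$.

The normative states are the pairs $(r,i)$, where $r$ is $r_0$ or a recorded plan and $i$ is a clock value. There are at most $(km+1)km$ of them. Put $q_0=(r_0,0)$. For $q=((R,f),i)$, let $\delta_n(\cdot,q)$ be a static norm that leaves $R$, and let
\begin{equation}\label{eq:update}
\delta_u(q,s')=\bigl(r_{\theta(i+1)}(s',f(s')),\ i+1\bigr).
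\end{equation}
This is defined because $(R,f)$ is over $X$ and $X$ is stable.

Give the state $(s,(r,i))$ of $K(N)$ the \emph{label} $\lab(s,r)$, and call $(s,\lab(s,r))$ its claim. If $r=(R,f)$, then by~\eqref{eq:update} its successor at $s'\in R(s)$ has label $f(s')$. So the labels obey~\eqref{eq:laws}, with $F$ the union of the labels of the successors. We show by induction on $\theta\in\Phi$ that a state is labelled with $\theta$ exactly when it satisfies $\theta$. By the choice of $r_0$, it follows that $N$ enforces $\phi$.

Atoms, Boolean connectives and $EX$ are immediate. Wherever $E(\alpha\until\beta)$ is true, it is in the label: apply~\eqref{eq:laws} backwards along a witnessing path. Wherever $EG\alpha$ is in the label, it is true: apply~\eqref{eq:laws} forwards to build an infinite path. One possible error remains for each of these two operators, and we call a state with that error \emph{wrong}.
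\begin{itemize}
\item $\theta=E(\alpha\until\beta)$ is in the label but false. Then $\beta$ is false and so not in the label. By~\eqref{eq:laws}, $\alpha$ is true and some successor is labelled with $\theta$. As $\alpha$ is true, $\theta$ is false at all successors, so every successor labelled with $\theta$ is wrong.
\item $\theta=EG\alpha$ is true but not in the label. Then $\alpha$ is in the label and some successor satisfies $\theta$. By~\eqref{eq:laws}, no successor is labelled with $\theta$, so that successor is wrong.
\end{itemize}
Thus every wrong state has a wrong successor. Moreover, its claim $x$ meets the premise of (U) or (G), respectively. So if its plan is $r_\theta(x)$, it has a wrong successor whose claim comes before $x$ in the list $X_\theta$.

Suppose there is a wrong state. Follow wrong successors forever, moving to an earlier claim whenever the plan is $r_\theta(x)$ for the current claim $x$. The clock advances at every step, so the path eventually enters $m$ consecutive states in the slot of $\theta$. By~\eqref{eq:update}, each of them has the plan $r_\theta(x)$ for its own claim $x$. The claim then moves backwards $m$ times in a row in a list with at most $m$ entries, which is impossible. This completes the induction and proves both membership and the bound on normative states.

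\medskip
\textbf{EXPTIME Hardness.}
Every language in EXPTIME is accepted by a one-tape alternating Turing machine in polynomial space~\cite{CKS1981}. Fix such a machine. As usual, every control state is existential or universal, and there are two instructions, possibly equal, for each control state and symbol. The player who owns the control state picks the instruction. An input is accepted if the existential player can force the play into an accepting state.

Pad the input with blanks to $w_1\dots w_n$, where $n\ge2$ is the space bound, and join the $n$ cells into a ring. Replace each left move by $n-1$ right moves, counted in the finite control; the added steps are deterministic and leave the tape unchanged. Let the machine keep moving right, without changing state, once it halts. We obtain in polynomial time a machine with the same winner whose head always moves right. Let $C$ be its set of control states, $z_0$ its start state, $\Gamma$ its alphabet, and $d_1,d_2:C\times\Gamma\to C\times\Gamma$ its instructions. If step $j$ writes $c_j$, then the symbols $b_j$ that are read are given by
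\begin{equation}\label{eq:tape}
b_j=w_j\quad(1\le j\le n),\qquad b_{j+n}=c_j\quad(j\ge1).
\end{equation}

We add this finite control to the system of Example~\ref{ex:system}. Let $S=\Gamma\times C\times\Gamma$ and $I=\{(w_n,z_0,w_n)\}$. The state $(b,z,c)$ means that the machine has just read $b$, entered $z$ and written $c$. It is labelled with $\rd_b$ and $\wrt_c$, and with $\acc$ if $z$ is accepting. The single agent has the actions $\Gamma\times\{1,2\}$, all always available, and
\[
T\bigl((b,z,c),(b',e)\bigr)=
\begin{cases}
\{(b',d_e(z,b'))\}&\text{if $z$ is existential,}\\
\{(b',d_1(z,b')),\ (b',d_2(z,b'))\}&\text{if $z$ is universal.}
\end{cases}
\]
With $c$ ranging over $\Gamma$ in $\delay_n$, the objective is
\[
\phi\;=\;\Bigl(\bigwedge_{j=1}^nAX^j\,\rd_{w_j}\Bigr)\land\delay_n\land AF\,\acc .
\]
The system and the formula are computable in polynomial time. At time $0$, the implication in $\delay_n$ merely repeats that $b_n=w_n$. Hence $N$ enforces $\phi$ exactly when every infinite path from the initial state of $K(N)$ obeys~\eqref{eq:tape} and visits $\acc$, that is, when every such path describes an accepting play.

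Suppose the existential player has a winning strategy. Let the normative state record the history, and allow just one action $(b',e)$. Here $b'$ is given by~\eqref{eq:tape}, and $e$ is the choice of the strategy, or $1$ where the strategy makes no choice. All paths from the initial state are plays that follow the strategy, so this norm enforces $\phi$. By the first half of the proof, a finite norm does too.

Conversely, suppose $N$ enforces $\phi$. The existential player traces the play as a path from the initial state of $K(N)$. At each step she takes any allowed action $(b',e)$. Every finite path extends to an infinite one, which obeys~\eqref{eq:tape}, so $b'$ is the symbol under the head. At an existential state she plays instruction $e$. At a universal state both instructions give successors in $K(N)$, so the path can follow her opponent's choice. The resulting path visits $\acc$, and she wins.
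\end{proof}

\section{Related Work}

\noindent\textbf{Norm synthesis.}
Shoham and Tennenholtz~\cite{ST1995} studied the synthesis of static social laws. The model used here and the EXPTIME-completeness theorem are due to Huang et al.~\cite{HRCS2016}, who also point out that exponentially many normative states suffice. Our reduction keeps their idea of letting the agent guess the scanned symbol while the objective checks the guess. The ring removes their head positions, their three-step simulation of a move, and their until formulas for the individual cells. Comparing successive configurations by iterated next operators is a standard device, used for instance by Sistla and Clarke~\cite{SC1985}. Alechina et al.~\cite{ADLP2022} later studied dynamic norms for ATL$^*$ objectives.

\noindent\textbf{Module checking and supervisory control.}
Pruning a computation tree is also the subject of module checking, which is EXPTIME-complete for CTL~\cite{KV1996} and for ATL~\cite{BM2017}. These upper bounds use tree automata. They are polynomial in the system for a fixed formula, whereas our running time, like the one stated in~\cite{HRCS2016}, is exponential in $|S|$. Jiang and Kumar~\cite{JK2006} solve supervisory control for CTL and CTL$^*$ by reduction to satisfiability.

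\noindent\textbf{Decision procedures for CTL.}
These are the closest relatives of our upper bound. Elimination of sets of formulas goes back to Pratt~\cite{Pratt1979}. Emerson and Halpern~\cite{EH1985} apply it to CTL, and both the separate test for each eventuality and the idea of serving eventualities in turn are found there. They build a model by extracting a finite acyclic fragment for each set of formulas and each eventuality, and gluing the fragments together. Doczkal and Smolka~\cite{DS2016} refine this construction; our lists correspond to their inductive treatment of fulfilment. Friedmann, Latte and Lange~\cite{FLL2013} instead attach to a satisfiability game an automaton that monitors eventualities, and solve the resulting B\"uchi game. Our timetable is a fixed-length form of the familiar round-robin strategy for generalised B\"uchi games. With it, the update rule~\eqref{eq:update} takes the place of the fragments and their gluing, or of the monitor and the game.

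\section{Conclusions}

We have proved the EXPTIME-completeness of dynamic norm synthesis for CTL without tree automata and without appeal to CTL satisfiability. The proof also describes what a norm has to remember: a one-step plan and the value of a cyclic clock. This takes exponentially many normative states, and Example~\ref{ex:delay} shows that exponential dependence on the objective is unavoidable even for a system with four states. The norm recognition problems of~\cite{HRCS2016} are separate questions and are not treated here.

\end{document}
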